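# Where Linear Speed-Up Ends: Learning the Mean Solution in Federated Linear Stochastic Approximation and TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** As local training gets longer, the limit of FedLSA moves from the solution of the averaged system to the average of the agents' solutions. This drift is usually treated as a bias. Yet in tabular temporal difference (TD) learning, its endpoint is the best shared value function. We ask whether this endpoint can be learned with linear speed-up. For bounded oracles in fixed dimension, with mean-square contraction factor $q$, we find the exact exponent of the minimax risk when $N$ agents hold $\beta\log N$ samples each. Linear speed-up holds if and only if $\beta$ reaches an explicit threshold, asymptotic to $1/(8(1-q))$ as $q\to1$. For TD(0), the worst-case threshold is asymptotic to $1/(8(1-\gamma)\nu)$. Below the threshold, more agents reduce the sample complexity only logarithmically. For strongly monotone systems, we also determine the sample complexity up to universal constants, in every dimension. In the logarithmic regime, it is attained by one round of FedLSA with a step size so large that the local runs may diverge.

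## 1 Introduction

In federated linear stochastic approximation (LSA), agent $c\in[N]$ has noisy access to a linear system $\bar A^c\theta_\star^c=\bar b^c$. Mangold et al. [1] computed the limit of FedLSA with $H$ local steps. For $H=1$, it is the solution $\theta_\star$ of the averaged system. As $H\to\infty$, their formula tends to the *mean solution*
$$\theta_{\rm av}=\frac1N\sum_{c=1}^N\theta_\star^c .$$
Their algorithm SCAFFLSA removes this drift and learns $\theta_\star$ with linear speed-up.

The mean solution is of interest in its own right. The goal of federated TD learning in [1] is one function that is close to all the agents' value functions. In the tabular case, the best such function in mean square is $\theta_{\rm av}$, and $\theta_\star$ can be far from it (Section 3.2). We therefore ask: *does linear speed-up extend to $\theta_{\rm av}$, and if it stops, where exactly?*

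Our results are as follows.

- **Exact exponent.** Under the stability assumption of [1], with bounded oracles in fixed dimension, we determine the exponent of the minimax risk for $\theta_{\rm av}$. This gives a sharp threshold for linear speed-up. The upper bound uses one message per agent, and the lower bound holds even if all raw data are pooled.
- **Optimality of unstable step sizes.** For strongly monotone systems, we prove matching dimension-free bounds on the sample complexity. As $N$ grows, the speed-up is first linear, then logarithmic, and then stops. FedLSA attains the last two regimes by leaving its stability region.
- **TD learning.** We locate the threshold for TD(0) with linear function approximation, with a constant that is sharp as $\gamma\to1$. The chains need not be reversible.

Table 1 compares these results with what follows from [1]. Sections 2 and 3 give the background, Section 4 treats FedLSA, and Section 5 gives the exact exponent. All proofs are in the appendices.

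**Table 1.** Learning $\theta_{\rm av}$. The last column is the exponent $\mathsf E$ in MSE $=N^{-\mathsf E+o(1)}$, with $t\log N/(1-q)$ samples per agent, in the limit $q\to1$.

| | Samples per agent for MSE $\epsilon^2$, under A3 | Exponent, under A2 |
|---|---|---|
| Upper bound from [1, Theorem 4.1], one round | $\frac{\kappa^2}{N\epsilon^2}\log\frac1\epsilon+\kappa^2\log\frac1\epsilon$ | $\min(1,2t)$ |
| This paper, upper and lower bounds | $\frac{\kappa^2}{N\epsilon^2}+\frac{\kappa^2\log^2(1/\epsilon)}{\log N}+\kappa\log\frac1\epsilon$ | $\min(1,\sqrt{8t})$ |

**Notations.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\lesssim$, $\asymp$ hide universal constants. For $x\ge0$, let $J(x)=\sup_{y\ge0}\{xy-\log\cosh y\}$. This convex function equals $\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$ on $[0,1]$ and is infinite for $x>1$. We set
$$k(n,N)=\max\{k\in[0,n]:2nJ(k/n)\le\log N\}.$$
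Since $J(x)\ge x^2/2$,
$$k(n,N)\le\min\{n,\sqrt{n\log N}\}.\tag{1}$$

## 2 Related Work

**Federated LSA and TD learning.** Linear speed-up is known for homogeneous agents [2], including with a single averaging step [3]. For heterogeneous agents, it holds up to a bias [4], and it holds for the target $\theta_\star$ [1]. Averaging value functions over environments is the objective in [5]. The personalized method of [6] tracks a consensus error, which is exactly the error on $\theta_{\rm av}$, and obtains a speed-up when heterogeneity is low. To our knowledge, the minimax risk for $\theta_{\rm av}$ has not been determined.

**Averages of local estimates.** One-shot averaging is analyzed in [7, 8]. In econometrics it is the mean group estimator [9], and [10] builds estimators of average effects whose bias decays exponentially in the sample size per unit.

**Mixture models.** The closest statistical work is on populations of coins [11, 12]. With $N$ coins tossed $n$ times each, the distribution of their biases can be learned at resolution $1/\min\{n,\sqrt{n\log N}\}$, up to constants and over a range of $n$. The scale in (1), the use of moment-matching priors and the unbiased estimation of polynomials all appear there. Polyanskiy and Wu [13] characterize the risk for separable functionals by a modulus of continuity, which they evaluate in examples by complex analysis. Sharp rates of the form $\exp(-c\sqrt{\log N})$ occur in Gaussian deconvolution [14]. Our contribution is the exact exponent for matrix-valued problems, which are constrained only through a mean-square contraction.

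**Polynomial approximation.** Our upper bound is a weighted variant of the Bernstein–Walsh–Siciak theory [15]. When the constraint set is the whole probability simplex, the weight in Lemma C.1 is the known extremal function of the simplex [16]. We need such a weight for an arbitrary convex set of laws.

## 3 The Mean Solution in Federated LSA and TD Learning

### 3.1 Linear stochastic approximation

**A1.** Agent $c$ has $n$ i.i.d. observations with law $\pi_c$, independent across agents. They provide pairs $(A_k^c,b_k^c)\in\mathbb R^{d\times d}\times\mathbb R^d$ with mean $(\bar A^c,\bar b^c)$.

Unless stated otherwise, the observation is the pair itself. A local step of FedLSA is
$$\theta_{k}^c=\theta_{k-1}^c-\eta\,(A_k^c\theta_{k-1}^c-b_k^c).\tag{2}$$
With $\Gamma_c=(\mathrm I-\eta\bar A^c)^H$, the limit computed in [1, Theorem 4.1] can be written as
$$\Big(\sum_c(\mathrm I-\Gamma_c)\Big)^{-1}\sum_c(\mathrm I-\Gamma_c)\,\theta_\star^c .$$
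It tends to $\theta_{\rm av}$ when the $\Gamma_c$ tend to zero.

The stability assumption of [1] is $\mathbb E^{1/2}\|(\mathrm I-\eta A^c_1)u\|^2\le(1-\eta a)\|u\|$ for $\eta<\eta_\infty$. By continuity and convexity, it is equivalent to the same inequality at $\eta=\eta_\infty$. Multiplying the oracles by $\eta_\infty$ leaves the solutions unchanged. We may thus take $\eta_\infty=1$, with $q$ standing for $1-\eta_\infty a$.

**A2.** For some $q\in(0,1)$ and all $u$, we have $\mathbb E\|(\mathrm I-A_1^c)u\|^2\le q^2\|u\|^2$. Moreover, $\|A_1^c\|,\|b_1^c\|\le B$ almost surely, where $B\ge2$.

Our dimension-free results use the following assumption instead.

**A3.** For all $u$, we have $\langle u,\bar A^cu\rangle\ge\lambda\|u\|^2$ and $\mathbb E\|A_1^cu\|^2\le L^2\|u\|^2$, where $\kappa=L/\lambda\ge2$. Moreover, $\|\theta_\star^c\|\le1$ and $\mathbb E\|A_1^c\theta_\star^c-b_1^c\|^2\le L^2$.

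For a class $\mathcal P$ of laws, the minimax risk is
$$\mathcal R(n,N)=\inf_{\hat\theta}\ \sup_{\pi_1,\dots,\pi_N\in\mathcal P}\mathbb E\|\hat\theta-\theta_{\rm av}\|^2 .$$
The infimum is over all possibly randomized functions of the $nN$ observations. "Under A2" means that $\mathcal P$ is the class of all laws satisfying A2 with given $d,q,B$, and similarly for the other assumptions. When $n$ is of order $\log N$, we say that *linear speed-up holds* if $\mathcal R=(nN)^{-1+o(1)}$, that is, if $\mathcal R=N^{-1+o(1)}$.

### 3.2 Temporal difference learning

Fix a discount factor $\gamma\in(0,1)$ and a feature map $\varphi$ with values in the unit ball of $\mathbb R^d$.

**TD1.** Agent $c$ observes i.i.d. transitions $(S,R,S')$ of its own Markov reward process, with $S$ drawn from an invariant law and $R\in[0,1]$. The features satisfy $\mathbb E[\varphi(S)\varphi(S)^\top]\succeq\nu\mathrm I$, where $\nu\in(0,1]$.

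The TD(0) oracles are $A=\varphi(S)(\varphi(S)-\gamma\varphi(S'))^\top$ and $b=R\varphi(S)$. With tabular features, $\theta_{\rm av}(s)$ is the expected return from $s$ in a randomly chosen agent's environment.

To compare the two targets, take states $\pm1$ with uniform law, feature $\varphi(s)=s$ and reward $\mathbf 1\{s=1\}$. If the state flips with probability $(1-x)/2$, the value function is
$$V(s)=\frac1{2(1-\gamma)}+s\,\theta(x),\qquad\theta(x)=\frac1{2(1-\gamma x)},$$
and $\theta(x)$ is the TD solution. When half of the agents have $x=1$ and half have $x=-1$, we get $\theta_\star=1/2$ and $\theta_{\rm av}=1/(2(1-\gamma^2))$. The two targets differ by a factor of the order of the horizon.

## 4 FedLSA Beyond Its Stability Limit

### 4.1 A lower bound for all algorithms

Each of our hard instances is a segment of laws $\pi_x=\frac{1+x}2\pi^++\frac{1-x}2\pi^-$, $x\in[-1,1]$, with solutions $\theta(x)$. For $\rho>0$, define
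$$g_1(x)=\frac{\cosh\rho-1}{\cosh\rho-x},\qquad g_2(x)=\frac{\sinh^2\rho}{\sinh^2\rho+x^2}.$$

**Lemma 4.1.** *If $\mathcal P$ contains such a segment, then*
$$\mathcal R(n,N)\ge\tfrac18\|\theta(x_0)-\theta(0)\|^2,\qquad x_0=(5nN)^{-1/2}.\tag{3}$$
*If, in addition, one coordinate of $\theta(x)$ equals $c_0+c_1g_\sigma(x)$, with $c_1>0$ and $\sigma\in\{1,2\}$, then*
$$\sqrt{\mathcal R(n,N)}\ge c_1\Big(\frac1{12}e^{-\rho(k(n,5N)+2)}-\frac1{2\sqrt N}\Big).\tag{4}$$

The proof is in Appendix A. It constructs two populations of agents that produce almost indistinguishable data but have different mean solutions.

### 4.2 Convergence rate of FedLSA with large steps

We run one round of FedLSA with a Poisson number of local steps. The mean error of a local run is then a matrix exponential, which contracts for every step size. The second moment may grow exponentially, and averaging over the agents pays for this growth.

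**Algorithm 1.** Given $N\ge2$, set $\ell=\min\{\log N,n/8\}$ and $m=n-\sqrt{2n\ell}$. Choose $v\in(0,\ell]$ and set $\eta=L^{-1}\sqrt{v/m}$.

1. Each agent independently draws $H_c\sim\mathrm{Poisson}(m)$.
2. If $H_c\le n$, it performs $H_c$ steps of (2) from $0$ and sends the last iterate. Otherwise it sends $0$.
3. The server returns the average $\hat\theta$ of the messages.

**Theorem 4.2.** *Assume A1 and A3, and let $\tau=\sqrt{mv}/\kappa$. Then*
$$\mathbb E^{1/2}\|\hat\theta-\theta_{\rm av}\|^2\le e^{-\tau}+6(1+v)\,e^{-\ell/2}\max\{1,e^{v/2-\tau}\}.$$

We prove this theorem and its two corollaries in Appendix B.

**Corollary 4.3.** *There is a universal $\epsilon_0>0$ with the following property. Under A1 and A3, for all $d\ge2$, $N\ge2$ and $\epsilon\le\epsilon_0$, the smallest $n$ with $\mathcal R(n,N)\le\epsilon^2$ satisfies*
$$n\asymp\frac{\kappa^2}{N\epsilon^2}+\frac{\kappa^2\log^2(1/\epsilon)}{\log N}+\kappa\log\frac1\epsilon .$$

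The first term is the usual linear speed-up. Beyond roughly $\epsilon^{-2}$ agents, the second term takes over, and halving $n$ requires raising $N$ to a constant power. The speed-up stops when $\log N$ reaches the order $\kappa\log(1/\epsilon)$.

No such barrier applies to $\theta_\star$. On the same hard instances, $\theta_\star$ can be estimated with MSE $\kappa^2/(nN)$ for every $n\ge1$ (Appendix B).

**Corollary 4.4.** *Fix $\alpha>0$. Let $\kappa,N\to\infty$ with $n=\lceil\alpha\kappa^2\log N\rceil$ and arbitrary $d\ge2$. Under A1 and A3, both the minimax risk and the worst-case MSE of Algorithm 1 with $v=\ell$ equal*
$$N^{-\min\{1,\,2\sqrt\alpha\}+o(1)}.$$

Here the step size is $\eta\sim\alpha^{-1/2}\lambda/L^2$, and the limit of mean-square stability under A3 is $2\lambda/L^2$. Linear speed-up therefore ends, at $\alpha=1/4$, exactly when this optimal step size becomes unstable.

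For $\alpha<1/4$, FedLSA cannot do as well with a stable step. For noiseless agents with $A=\lambda\mathrm I$ and a common unit solution, any $\eta\le2\lambda/L^2$ leaves an error of at least $(1-2/\kappa^2)^n$. This limits the exponent to $4\alpha<2\sqrt\alpha$.

## 5 The Exact Minimax Exponent

### 5.1 General stable oracles

We now consider all oracles satisfying A2, at a fixed value of $q$.

**Theorem 5.1.** *Assume A1 and A2, and let $\rho=\operatorname{arcosh}(1/q)$. For every $\rho'\in(0,\rho)$, there is $C=C(d,B,q,\rho')$ such that, for all $n,N\ge1$,*
$$\frac1{12}e^{-\rho(k(n,5N)+2)}-\frac1{2\sqrt N}\ \le\ \sqrt{\mathcal R(n,N)}\ \le\ Cn^C\Big(e^{-\rho'k(n,N)}+\frac1{\sqrt N}\Big).$$
*The upper bound is attained by averaging one vector of $\mathbb R^d$ from each agent.*

For $\beta,\rho>0$, define
$$x_\beta=\max\{x\in[0,1]:2\beta J(x)\le1\},\qquad\mathsf E(\rho,\beta)=\min\{1,\,2\rho\beta x_\beta\}.$$

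**Corollary 5.2.** *Assume A1 and A2, and let $\rho=\operatorname{arcosh}(1/q)$. For $n=\lceil\beta\log N\rceil$ and $N\to\infty$,*
$$\mathcal R(n,N)=N^{-\mathsf E(\rho,\beta)+o(1)}.$$
*Linear speed-up holds if and only if*
$$\beta\ge\beta_\star(\rho):=\frac1{2\rho x_\star},\qquad x_\star=\max\{x\in[0,1]:J(x)\le\rho x\}.$$
*As $q\to1$, we have $\beta_\star\sim1/(4\rho^2)\sim1/(8(1-q))$.*

The lower bound comes from the scalar oracle $A=1\pm q$. At the level of exponents, no stable system is therefore harder than a coin, whatever its fixed dimension and whether or not its matrices are symmetric or commute.

The proof is in Appendix C, and we outline the upper bound here. After rounding the oracles to a finite set, we view an agent's solution as a holomorphic function of its law. Stability keeps the poles of this function at $\chi^2$-distance at least $\sinh^2\rho$ from the admissible laws. The main step shows that $\operatorname{arsinh}\sqrt{\chi^2}$, where $\chi^2$ is the distance to any convex set of laws, is plurisubharmonic. This yields an expansion of the solution into polynomials of degree $j$ and size $e^{-j\rho'}$. Unbiased estimation of the $j$-th term inflates its size by $e^{nJ(j/n)}$, up to a power of $n$. Averaging over $N$ agents absorbs this factor up to degree $k(n,N)$.

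### 5.2 Application to federated TD(0)

Define $\rho_-\le\rho_+$ by
$$\tanh\rho_-=\sqrt{(1-\gamma^2)\nu},\qquad\tanh\rho_+=\frac{2\tanh\rho_-}{1+\gamma+(1-\gamma)\nu}.$$

**Corollary 5.3.** *Assume TD1, and let $n=\lceil\beta\log N\rceil$ with $N\to\infty$.*

1. *For every state space and feature map, $\mathcal R\le N^{-\mathsf E(\rho_-,\beta)+o(1)}$.*
2. *For a space of three states with a scalar feature, $\mathcal R\ge N^{-\mathsf E(\rho_+,\beta)+o(1)}$.*

*The two exponents coincide when $\nu=1$. For every $\nu$, the worst-case threshold for linear speed-up is*
$$n=(1+o(1))\,\frac{\log N}{8(1-\gamma)\nu}\qquad\text{as }\gamma\to1 .$$

The proof is in Appendix D. For the two-state chains of Section 3.2 with $\gamma=0.99$, the threshold is about $12.6\log N$ samples per agent. The standard one-round bound, of order $q^{2n}+1/N$, requires about $49.7\log N$.

## 6 Conclusion

The two ends of FedLSA's bias curve have different statistical costs. For the mean solution, linear speed-up has a sharp threshold that depends only on the contraction factor. Below it, collaboration still helps, but only through $\log N$. For strongly monotone systems, unstable step sizes achieve this gain optimally.

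The estimator of Theorem 5.1 is not explicit, and its constants depend on the dimension. We do not know whether the same exponent holds under A2 when $d$ grows with $N$. Markovian sampling is also left open.

## References

[1] P. Mangold, S. Samsonov, S. Labbi, I. Levin, R. Alami, A. Naumov, E. Moulines. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. NeurIPS, 2024.

[2] S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri. Federated reinforcement learning: Linear speedup under Markovian sampling. ICML, 2022.

[3] R. Liu, A. Olshevsky. Distributed TD(0) with almost no communication. IEEE Control Systems Letters, 2023.

[4] H. Wang, A. Mitra, H. Hassani, G. J. Pappas, J. Anderson. Federated TD learning with linear function approximation under environmental heterogeneity. TMLR, 2024.

[5] H. Jin, Y. Peng, W. Yang, S. Wang, Z. Zhang. Federated reinforcement learning with environment heterogeneity. AISTATS, 2022.

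[6] S. Labbi, P. Mangold, E. Moulines. Best of both worlds in federated LSA: Speedup when possible, personalization always. arXiv:2610.11555, 2026.

[7] Y. Zhang, J. C. Duchi, M. J. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

[8] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. JMLR, 2018.

[9] M. H. Pesaran, R. Smith. Estimating long-run relationships from dynamic heterogeneous panels. Journal of Econometrics, 1995.

[10] J. Beyhum, G. Dhaene, C. Pakel, M. Weidner. Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037, 2026.

[11] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.

[12] R. K. Vinayak, W. Kong, G. Valiant, S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

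[13] Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[14] C. Butucea, A. B. Tsybakov. Sharp optimality in density deconvolution with dominating bias. Theory of Probability and Its Applications, 2008.

[15] J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. Transactions of the AMS, 1962.

[16] M. Baran. Siciak's extremal function of convex sets in $\mathbb C^N$. Annales Polonici Mathematici, 1988.

[17] S. G. Krantz. Function Theory of Several Complex Variables, 2nd edition. AMS Chelsea, 2001.

[18] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization, 1992.

[19] C. Lakshminarayanan, C. Szepesvári. Linear stochastic approximation: How far does constant step-size and iterate averaging go? AISTATS, 2018.

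## A Proof of the Lower Bound

We prove Lemma 4.1. Reveal, for each observation, whether it came from $\pi^+$ or $\pi^-$. Given these signs, the law of the data does not depend on $x$. We may thus assume that an agent observes $z\in\{\pm1\}^n$, with probability
$$Q_x(z)=\prod_{i=1}^n\frac{1+xz_i}2 .$$

We use two standard facts.

- If $\chi^2(P\|P_0)\le1/(5M)$, then $\mathrm{TV}(P^{\otimes M},P_0^{\otimes M})\le\frac12\sqrt{e^{1/5}-1}<\frac14$.
- If two data laws, with targets $m_+$ and $m_-$, are at total variation distance at most $1/2$, then every estimator has MSE at least $\|m_+-m_-\|^2/8$ under one of them.

For (3), give all agents the parameter $0$, or give all of them $x_0$. The $\chi^2$-divergence of a single sign is $x_0^2$, so the two facts apply with $M=nN$. We now prove (4).

**A signed density.** Let $x(\psi)=\cos\psi$ if $\sigma=1$, and $x(\psi)=\sin\psi$ if $\sigma=2$. With $t=e^{-\sigma\rho}$, the Poisson kernel expansion gives
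$$g_\sigma(x(\psi))=\frac{\cosh\sigma\rho-1}{\cosh\sigma\rho-\cos\sigma\psi}=\frac{1-t}{1+t}\sum_{l\in\mathbb Z}t^{|l|}e^{il\sigma\psi}.$$
Let $j\ge1$ be the smallest integer with $j\sigma>k(n,5N)$, and set
$$W(\psi)=e^{ij\sigma\psi}\frac{1-t^2}{(1-te^{i\sigma\psi})^2}=(1-t^2)\sum_{l\ge0}(l+1)t^le^{i(j+l)\sigma\psi}.$$
This function is holomorphic near the closed upper half-plane. Write $\langle\cdot\rangle$ for the average over $\psi\in[0,2\pi]$. Then $\langle W\rangle=0$, $\langle|W|\rangle=1$, and $\langle|W(\cdot+iy)|\rangle\le e^{-j\sigma y}$ for $y\ge0$. Moreover,
$$\Delta:=\langle W\cdot g_\sigma\circ x\rangle=(1-t)^2\,t^j\sum_{l\ge0}(l+1)t^{2l}=\frac{t^j}{(1+t)^2}\ge\frac14e^{-\rho(k(n,5N)+2)}.$$

**Its effect on the data.** By the choice of $j$, there is $y\ge0$ such that $\delta=e^{-j\sigma y}\cosh^ny$ satisfies $\delta^2\le1/(5N)$. Since $|1\pm x(\psi+iy)|=\cosh y\pm x(\psi)$, we have
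$$|Q_{x(\psi+iy)}(z)|=\cosh^ny\;Q_{x(\psi)/\cosh y}(z).$$
Let $\Lambda$ be the law of $x(\psi)/\cosh y$ when $\psi$ has density proportional to $|W(\psi+iy)|$. Define $D(z)=\operatorname{Re}\langle W\,Q_{x(\cdot)}(z)\rangle$. Shifting the contour by $iy$, which periodicity allows, gives
$$|D(z)|\le\delta\int Q_x(z)\,\Lambda(\mathrm dx).\tag{5}$$

**Two populations.** Let $\Lambda_\pm$ be the equal mixture of $\Lambda$ and of the law of $x(\psi)$, where $\psi$ has density $(|W|\pm\operatorname{Re}W)/2\pi$. The means $m_\pm$ of $g_\sigma$ under $\Lambda_\pm$ differ by $\Delta$.

Draw the agents' parameters $x_1,\dots,x_N$ independently from $\Lambda_\pm$. One agent's data then have law $\bar Q\pm D/2$, where $\bar Q$ is a probability vector with $\bar Q\ge\frac12\int Q_x\,\Lambda(\mathrm dx)$. By (5), $\chi^2(\bar Q\pm D/2\,\|\,\bar Q)\le\delta^2$. The two facts show that every estimator of $m_\pm$ has root MSE at least $\Delta/\sqrt8$ under one of the priors.

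Since $0\le g_\sigma\le1$, the average $N^{-1}\sum_cg_\sigma(x_c)$ is within $1/(2\sqrt N)$ of $m_\pm$ in $L^2$. Minkowski's inequality and $4\sqrt8<12$ give (4). ∎

## B Analysis of FedLSA with Large Steps

### B.1 Proof of Theorem 4.2

Fix an agent, drop its index from the iterates and oracles, and extend its sample to an infinite i.i.d. sequence. Put $e_k=\theta_k-\theta_\star^c$ and $\varepsilon_k=A_k\theta_\star^c-b_k$. Then $\|e_0\|\le1$ and
$$e_{k+1}=e_k-\eta(A_{k+1}e_k+\varepsilon_{k+1}).$$

**Mean.** As $H$ is Poisson, $\mathbb Ee_H=\exp(-m\eta\bar A)e_0$. By A3, this has norm at most $e^{-m\eta\lambda}=e^{-\tau}$.

**Second moment.** Young's inequality gives
$$\mathbb E\|e_{k+1}\|^2\le(1+g)\,\mathbb E\|e_k\|^2+(1+v)\eta^2L^2,\qquad g=(1+1/v)\eta^2L^2-2\eta\lambda.\tag{6}$$
Here $1+g\ge0$ and $mg=v+1-2\tau$. Iterate (6), and use $\mathbb E(1+g)^H=e^{mg}$ and $\mathbb E\sum_{k<H}(1+g)^k=\int_0^me^{gu}\,\mathrm du$. This yields
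$$\mathbb E\|e_H\|^2\le(1+v)^2\max\{1,e^{v+1-2\tau}\}.$$
Hence $\mathbb E^{1/2}\|\theta_H\|^2\le K:=3(1+v)\max\{1,e^{v/2-\tau}\}$.

**Aggregation.** Chernoff's bound gives $\mathbb P(H>n)\le e^{-(n-m)^2/(2n)}=e^{-\ell}$. By Cauchy–Schwarz, sending $0$ on this event adds at most $Ke^{-\ell/2}$ to the bias. By independence, the standard deviation of $\hat\theta$ is at most $K/\sqrt N\le Ke^{-\ell/2}$. Adding the three contributions proves the theorem. ∎

### B.2 The hard instance

Identify $\mathbb R^2$ with $\mathbb C$ and let $\tanh\rho=1/\kappa$. For a sign $Z$ with mean $x$, set
$$A=\lambda(1+iZ/\sinh\rho),\qquad b=\lambda .$$
If $d>2$, let $A$ act as $\lambda\mathrm I$ and let $b$ vanish on the other coordinates. Then $|A|=L$ and $\theta(x)=\sinh\rho/(\sinh\rho+ix)$. The noise at the solution is $i\lambda(Z-x)\theta(x)/\sinh\rho$, so A3 holds.

Since $\operatorname{Re}\theta=g_2$, the bound (4) applies with $c_1=1$. The bound (3) becomes
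$$\mathcal R(n,N)\ge\frac18\Big(1+\frac{5nN}{\kappa^2-1}\Big)^{-1}.\tag{7}$$

On this family, $\theta_\star=\theta(N^{-1}\sum_cx_c)$, and $\theta(\cdot)$ is $\kappa$-Lipschitz. Plugging in the average of all the signs therefore estimates $\theta_\star$ with MSE at most $\kappa^2/(nN)$, as claimed in Section 4.2.

### B.3 Proof of Corollary 4.3

Write $E=\log(1/\epsilon)$.

**Lower bound.** Suppose $\mathcal R\le\epsilon^2$. By (7), $n\gtrsim\kappa^2/(N\epsilon^2)$. If $N\le1/\epsilon$, this term dominates the other two. Otherwise, (4) gives $e^{-\rho(k(n,5N)+2)}\le24\sqrt\epsilon$. Since $\rho\le2/\kappa\le1$, we obtain $k(n,5N)\gtrsim\kappa E$ for $\epsilon_0$ small enough. By (1), $n\gtrsim\kappa E$ and $n\gtrsim\kappa^2E^2/\log N$.

**Upper bound when $\log N\ge8E$.** Apply Theorem 4.2 with $v=\ell/2$. Since $m\ge n/2$, the root MSE is at most
$$9\max\{e^{-\ell/4},\,e^{-\sqrt{n\ell}/(2\kappa)}\}.$$
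This is at most $9\epsilon^2\le\epsilon$ once $n\ge\max\{32\kappa E,\,16\kappa^2E^2/\log N\}$.

**Upper bound when $\log N<8E$.** Here standard tail averaging [18] suffices. Take $\eta=\lambda/(2L^2)$ and $n=2n'$ with $n'\ge\kappa^2$. Each agent sends the average of $\theta_{n'},\dots,\theta_{2n'-1}$.

As in (6), $\mathbb E\|e_{k+1}\|^2\le(1-\eta\lambda)\mathbb E\|e_k\|^2+\eta\lambda$, so $\mathbb E\|e_k\|^2\le1$. Also $\|\mathbb Ee_k\|\le e^{-k/(4\kappa^2)}$. Summing the recursion gives
$$\eta\bar A\sum_{k=n'}^{2n'-1}e_k=e_{n'}-e_{2n'}-\eta\sum_{k=n'}^{2n'-1}\big[(A_{k+1}-\bar A)e_k+\varepsilon_{k+1}\big].$$
The bracketed terms are martingale differences with second moment at most $4L^2$. The error of a message thus has $L^2$ norm at most $4\kappa^2/n'+2\kappa/\sqrt{n'}\le6\kappa/\sqrt{n'}$.

After averaging, the root MSE is at most $e^{-n'/(4\kappa^2)}+6\kappa/\sqrt{n'N}$. Hence some $n\lesssim\kappa^2E+\kappa^2/(N\epsilon^2)$ suffices. Finally, $E<8E^2/\log N$ in this case. ∎

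### B.4 Proof of Corollary 4.4

For large $\kappa$, we have $\ell=\log N$ and $m\sim n$, so $\tau\sim\sqrt\alpha\log N$. Theorem 4.2 bounds the root MSE by $7(1+\log N)\max\{N^{-1/2},e^{-\tau}\}$.

Conversely, $\rho\sim1/\kappa$ and (1) give $\rho\,k(n,5N)\le(\sqrt\alpha+o(1))\log N$. The matching lower bound follows from (4) if $\alpha<1/4$, and from (7) otherwise. ∎

## C Proof of the Exact Exponent

### C.1 Technical lemmas

Let $\mathsf Z$ be a finite set with $D$ elements. Let $\mathcal C$ be a compact convex set of probability vectors on $\mathsf Z$ that contains one with full support. For $\xi\in\mathbb C^{\mathsf Z}$, define
$$s(\xi)=\sum_z\xi_z,\qquad\Psi(\xi)^2=\min_{p\in\mathcal C}\sum_{z:\,\xi_z\ne0}\frac{|\xi_z|^2}{p_z},\qquad h=\Psi+\sqrt{\Psi^2-|s|^2}.$$
The minimum is finite, and it is attained by lower semicontinuity. As a partial minimum of a jointly convex function, $\Psi^2$ is convex, hence continuous. Cauchy–Schwarz gives $\Psi(\xi)\ge\sum_z|\xi_z|\ge|s(\xi)|$.

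It follows that $h$ is continuous, that $h(t\xi)=|t|h(\xi)$ for $t\in\mathbb C$, and that $h=1$ on $\mathcal C$. On the hyperplane $\{s=1\}$, the quantity $\Psi^2-1$ is the $\chi^2$-distance to $\mathcal C$.

**Lemma C.1.** *The function $h$ is plurisubharmonic on $\mathbb C^{\mathsf Z}$.*

*Proof.* We first show that $U=\operatorname{arcosh}\Psi$ is plurisubharmonic on $\{s=1\}$. Fix a complex line $\zeta\mapsto\xi+\zeta v$, with $s(\xi)=1$ and $s(v)=0$. Remove the finitely many $\zeta$ at which a coordinate vanishes without vanishing on the whole line. At each remaining point, we construct a smooth function that touches $U$ from below and has nonnegative Laplacian at that point.

We may assume that the point is $\zeta=0$. If $U(\xi)=0$, the zero function works. Otherwise, let $\Psi_0=\Psi(\xi)>1$ and let $p$ attain the minimum. Where $\xi_z\ne0$, we have $p_z>0$, and we set $r_z=\xi_z/p_z$ and $w_z=v_z/p_z$. Elsewhere $v_z=0$, and we set $r_z=w_z=0$. Then
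$$\mathbb E_p\,r=1,\qquad\mathbb E_p|r|^2=\Psi_0^2,\qquad\mathbb E_p\,w=0 .$$

Since $\mathcal C$ is convex, first-order optimality of $p$ gives $\mathbb E_{p'}|r|^2\le\Psi_0^2$ for every $p'\in\mathcal C$. By Cauchy–Schwarz,
$$F(\zeta):=\frac1{\Psi_0}\sum_z|r_z|\,|\xi_z+\zeta v_z|\le\Psi(\xi+\zeta v),$$
with equality at $\zeta=0$. The function $F$ is smooth near $0$, and its Wirtinger derivatives there are
$$\partial F(0)=\frac{\mathbb E_p[\bar rw]}{2\Psi_0},\qquad\partial\bar\partial F(0)=\frac{\mathbb E_p|w|^2}{4\Psi_0}.$$
As $\mathbb E_pw=0$, we have $|\mathbb E_p[\bar rw]|^2=|\mathbb E_p[(\bar r-1)w]|^2\le(\Psi_0^2-1)\,\mathbb E_p|w|^2$. Therefore
$$\partial\bar\partial\operatorname{arcosh}F\,(0)=\frac1{\sqrt{\Psi_0^2-1}}\Big(\partial\bar\partial F(0)-\frac{\Psi_0\,|\partial F(0)|^2}{\Psi_0^2-1}\Big)\ge0,$$
and $\operatorname{arcosh}F$ is the required function.

Consequently, for harmonic $u$ and $\varepsilon>0$, the function $U-u+\varepsilon|\zeta|^2$ has no local maximum off the removed points. So $U$ is subharmonic off these points. It is continuous, so they are removable.

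On $\{s\ne0\}$, the function $\log h(\xi)=\log|s(\xi)|+U(\xi/s(\xi))$ is now plurisubharmonic, and hence so is $h$. The hyperplane $\{s=0\}$ is removable because $h$ is continuous. ∎

We use the Oka–Cartan extension theorem in the following form [17, Theorem 5.1.1]. *If $\Omega\subset\mathbb C^D$ is a pseudoconvex domain and $\mathsf H$ is a complex affine hyperplane, then every holomorphic function on $\Omega\cap\mathsf H$ is the restriction of a holomorphic function on $\Omega$.*

**Lemma C.2.** *Let $0<\rho'<\rho_1$, and let $f$ be a $\mathbb C^d$-valued holomorphic function on $\{s=1,\ \Psi<\cosh\rho_1\}$. There is $M<\infty$ with the following property. For every $n\ge1$ and real $k\in[0,n]$, some statistic $T$ of $n$ i.i.d. draws satisfies, for all $p\in\mathcal C$,*
$$\|\mathbb E_pT-f(p)\|\le\frac{Me^{-\rho'k}}{1-e^{-\rho'}},\qquad\mathbb E_p^{1/2}\|T\|^2\le M(n+1)^{1+D/2}\max\{1,e^{nJ(k/n)-\rho'k}\}.$$

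*Proof.* **Expansion.** The set $\Omega=\{h<e^{\rho_1}\}$ is open, bounded and star-shaped. By Lemma C.1, $1/(e^{\rho_1}-h)$ is a plurisubharmonic exhaustion function, so $\Omega$ is pseudoconvex. Its intersection with $\{s=1\}$ is the domain of $f$. Thus $f$ extends, coordinate by coordinate, to a holomorphic function $\tilde f$ on $\Omega$.

Let $M$ be the maximum of $\|\tilde f\|$ on the compact set $\{h\le e^{\rho'}\}$. Let $P_j$ be the homogeneous part of degree $j$ in the Taylor series of $\tilde f$ at $0$. Cauchy's inequality for $t\mapsto\tilde f(t\xi)$ on the disc $|t|\le e^{\rho'}/h(\xi)$ gives
$$\|P_j(\xi)\|\le Me^{-j\rho'}h(\xi)^j\qquad\text{for all }\xi\in\mathbb C^{\mathsf Z}.\tag{8}$$
For $p\in\mathcal C$, we have $h(p)=1$, and so $f(p)=\sum_{j\ge0}P_j(p)$.

**The statistic.** Define vectors $T_\alpha$, indexed by multi-indices with $|\alpha|=n$, through the polynomial identity
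$$G(\xi):=\sum_{0\le j\le k}P_j(\xi)\,s(\xi)^{n-j}=\sum_{|\alpha|=n}\binom n\alpha T_\alpha\,\xi^\alpha .$$
Let $T=T_\alpha$ when the sample has count vector $\alpha$. Then $\mathbb E_pT=G(p)=\sum_{j\le k}P_j(p)$, and (8) gives the bias bound.

**Its second moment.** Let $u$ be uniform on the unit sphere of $\mathbb C^{\mathsf Z}$. The monomials $u^\alpha$ are orthogonal, with $\mathbb E|u^\alpha|^2=(D-1)!\,\alpha!/(n+D-1)!$. Setting $\xi_z=\sqrt{p_z}\,u_z$, we obtain
$$\mathbb E_p\|T\|^2=\binom{n+D-1}{n}\mathbb E\|G(\xi)\|^2\le(n+1)^D\,\mathbb E\|G(\xi)\|^2 .$$
Every such $\xi$ satisfies $\Psi(\xi)\le1$, and almost surely $s(\xi)\ne0$. Write $\Psi(\xi)=|s(\xi)|\cosh y$ with $y\ge0$. Then $h(\xi)=|s(\xi)|e^y$, so
$$h(\xi)^j|s(\xi)|^{n-j}\le\frac{e^{jy}}{\cosh^ny}\le e^{nJ(j/n)}.$$
By (8), $\|G(\xi)\|\le M\sum_{j\le k}e^{nJ(j/n)-j\rho'}$. The exponent is convex in $j$, so its maximum on $[0,k]$ is at an endpoint. This gives the second bound. ∎

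### C.2 Proof of Theorem 5.1

**Lower bound.** For a sign $Z$ with mean $x$, take $A=(1-qZ)\mathrm I$ and $b=(1-q)e_1$, where $e_1$ is the first basis vector. This law satisfies A2, and its solution is $g_1(x)e_1$. Apply (4).

**Reduction to a finite set.** Each agent rounds every entry of $(A,b)$ to one of its two neighbours in $\varepsilon\mathbb Z$, independently and without bias. This preserves $\theta_\star^c$. The rounded pairs lie in a fixed finite set, and they satisfy the contraction inequality of A2 with $q_1^2=q^2+d\varepsilon^2$. Choose $\varepsilon$ so small that $q_1<1$ and $\rho_1:=\operatorname{arcosh}(1/q_1)>\rho'$.

Let $\mathcal C$ be the set of all laws on this finite set that satisfy the contraction inequality with $q_1$. It is compact and convex. Let $\mathsf Z$ be the union of the supports of its members. By convexity, one member has full support on $\mathsf Z$.

**Location of the poles.** Write $z=(A_z,b_z)$ and $A(\xi)=\sum_z\xi_zA_z$, and define $b(\xi)$ likewise. The contraction inequality extends to complex vectors, since the matrices are real. For $s(\xi)=1$ and $u\in\mathbb C^d$, Cauchy–Schwarz with the minimizing law $p$ gives
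$$\|(\mathrm I-A(\xi))u\|\le\sum_z|\xi_z|\,\|(\mathrm I-A_z)u\|\le\Psi(\xi)\,q_1\|u\| .$$
Hence $f(\xi)=A(\xi)^{-1}b(\xi)$ is holomorphic on $\{s=1,\ \Psi<\cosh\rho_1\}$. At the rounded law of agent $c$, it equals $\theta_\star^c$.

**Aggregation.** Apply Lemma C.2 with $k=k(n,N)$, so that $e^{nJ(k/n)}\le\sqrt N$. Each agent sends $\operatorname{Re}T$, and the server averages. By independence, the root MSE is at most
$$\frac{Me^{-\rho'k}}{1-e^{-\rho'}}+M(n+1)^{1+D/2}\max\{N^{-1/2},e^{-\rho'k}\}.\qquad∎$$

### C.3 Proof of Corollary 5.2

The function $J$ is continuous and strictly increasing on $[0,1]$. Hence both $k(n,N)/\log N$ and $k(n,5N)/\log N$ tend to $\beta x_\beta$.

Letting $N\to\infty$ and then $\rho'\uparrow\rho$ in Theorem 5.1 gives $\mathcal R\le N^{-\mathsf E(\rho,\beta)+o(1)}$. If $2\rho\beta x_\beta<1$, the lower bound of that theorem matches it. Otherwise, (3) and $g_1'(0)>0$ give $\mathcal R\ge N^{-1+o(1)}$.

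Put $x=1/(2\rho\beta)$. The condition $2\rho\beta x_\beta\ge1$ means that $x\le1$ and $J(x)\le\rho x$. By convexity, this is equivalent to $x\le x_\star$, that is, to $\beta\ge\beta_\star$. Finally, $J(x)\sim x^2/2$ near $0$ gives $x_\star\sim2\rho$ as $\rho\to0$, and $\rho^2\sim2(1-q)$. ∎

## D TD Learning

We prove Corollary 5.3.

**Upper bound.** Under TD1, the step size $1$ is mean-square stable; see [19] for this kind of bound. To check it, put $X=\varphi(S)^\top u$ and $X'=\varphi(S')^\top u$. Stationarity gives $\mathbb EX^2=\mathbb EX'^2$, so
$$\mathbb E\|(\mathrm I-A)u\|^2\le\|u\|^2-2\,\mathbb E[X(X-\gamma X')]+\mathbb E(X-\gamma X')^2=\|u\|^2-(1-\gamma^2)\,\mathbb EX^2 .$$
Thus A2 holds with $B=2$ and $q^2=1-(1-\gamma^2)\nu$. For this value, $\operatorname{arcosh}(1/q)=\rho_-$, and Corollary 5.2 gives the first claim.

**Lower bound.** Take states $\{-1,0,1\}$, feature $\varphi(s)=s$ and reward $\mathbf 1\{s=1\}$. Define two laws of transitions.

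- Under $\pi^+$, the state $S$ has law $(\nu/2,1-\nu,\nu/2)$, and $S'=S$.
- Under $\pi^-$, the state $S$ is uniform on $\{\pm1\}$, and $S'=-S$.

Under each mixture $\pi_x$, the states $S$ and $S'$ have the same law, and $\mathbb E\varphi(S)^2\ge\nu$. So TD1 holds, and the TD solution is
$$\theta(x)=\frac12\cdot\frac{(1+x)\nu+(1-x)}{(1+x)(1-\gamma)\nu+(1-x)(1+\gamma)} .$$
This Möbius function has its pole at
$$\frac{1+\gamma+(1-\gamma)\nu}{1+\gamma-(1-\gamma)\nu}=\cosh\rho_+ .$$
It therefore equals $c_0+c_1g_1(x)$ with $\rho=\rho_+$, where $c_1\ge\theta(1)-\theta(-1)=\gamma/(1-\gamma^2)$. Lemma 4.1 gives the second claim, as in Appendix C.3.

The lower bound also holds for irreducible aperiodic chains. Mix each $\pi_x$ with a small multiple of the law of two independent draws from $(\nu/2,1-\nu,\nu/2)$, omitting state $0$ if $\nu=1$. For fixed $n$ and $N$, this changes the data laws and the solutions arbitrarily little, uniformly in the parameters. Estimators may be clipped to a bounded interval, so the risk bounds pass to the limit.

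**Threshold.** The worst-case threshold lies between $\beta_\star(\rho_+)$ and $\beta_\star(\rho_-)$. These are equal when $\nu=1$. As $\gamma\to1$, we have $\rho_\pm^2\sim2(1-\gamma)\nu$, so both are asymptotic to $1/(8(1-\gamma)\nu)$. ∎
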